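\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mc}{\mathrm{mc}}

\title{Sensor selection is hard to approximate,\\ even for one planned walk and unshared sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent announces its route, and an observer must switch on enough sensors to notice any departure from it. Finding the fewest such sensors is known to be NP-hard. Can one at least come close? We prove that, for some constant $\varepsilon>0$, approximating the optimum within a factor $N^{\varepsilon}$ is NP-hard, where $N$ is the input length. This holds even when the itinerary is a single walk and every sensor watches a single edge; the instances have one-way edges and edges with no sensor. More fully, we consider three restrictions: a single walk, unshared sensors, and an acyclic world. Under any two the polynomial hardness remains, and under all three the problem can be solved exactly in polynomial time. The reduction also shows that directed multicut is NP-hard to approximate within a polynomial factor, a conclusion that Chuzhoy and Khanna had drawn from a conjecture about probabilistically checkable proofs.
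\end{abstract}

\section{Introduction}

A robot that works without supervision may be required to file a plan and later to show that it kept to that plan. Sensors placed in the environment can supply the evidence. Since each has a cost, one would like to use few of them while still catching every deviation.

Rahmani, Shell, and O'Kane~\cite{rso} formalized this task as \emph{minimal sensor selection to validate an itinerary} (MSSVI). Their main theorem is that its decision version is NP-complete, and they list approximation algorithms and tractable special cases as future work. Their reduction is from set cover. It relies on a sensor being able to watch many rooms, so that the sensor can play the part of a set.

It is natural to hope that the difficulty comes from the generality of the model, and that simple instances admit good approximations. We examine three restrictions: the itinerary is a \emph{single walk}; the sensors are \emph{unshared}, each watching one edge; and the world is \emph{acyclic}. Write $N$ for the input length.

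\begin{itemize}
\item Under any two of the restrictions, MSSVI is NP-hard to approximate within $N^{\varepsilon}$, for an absolute constant $\varepsilon>0$ (Theorem~\ref{thm:hard}). The principal case is a single walk with unshared sensors.
\item Under all three, MSSVI can be solved exactly in polynomial time (Theorem~\ref{thm:easy}).
\end{itemize}

Ratio $N$ is trivial to achieve. So, if $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time ratio in the hard cases is $N^{\Theta(1)}$. Our $\varepsilon$ is very small, and we do not determine the best exponent. The same proof gives polynomial-factor NP-hardness for directed multicut (Corollary~\ref{cor:multicut}).

After the definitions (Section~\ref{sec:defn}), we build monotone formulas with a polynomial gap (Section~\ref{sec:read}). Section~\ref{sec:hard} removes the sharing of variables from such formulas and deduces the hardness results. Section~\ref{sec:alg} gives the algorithm.

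\section{Related Work}

Checking an agent's story against sensor data goes back to Yu and LaValle~\cite{yu}. Phatak and Shell~\cite{phatak} added privacy constraints to MSSVI and showed that the enlarged problem is PSPACE-complete. For discrete event systems, Yoo and Lafortune~\cite{yoo} proved sensor selection NP-complete. Rohloff, Khuller, and Kortsarz~\cite{rkk} obtained hardness of approximation by relating it to a cut problem in which edges of one color are bought together.

That problem, now called label cut~\cite{zhang}, includes finding a smallest satisfying assignment of a monotone formula. Dinur and Safra~\cite{ds} proved the latter NP-hard to approximate within $2^{\log^{1-o(1)}N}$. The strongest published NP-hardness factor we know is $N^{1/(\log\log N)^{O(1)}}$, which comes from the probabilistically checkable proofs (PCPs) of~\cite{dhk}; see~\cite{hirahara}. Umans~\cite{umans} has a polynomial factor for circuits that are only promised to accept a monotone set. Parameterized bounds appear in~\cite{marx,glrz}.

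Carried over directly to MSSVI, formulas and label cuts place one sensor on many edges. With unshared sensors the closest problem is directed multicut, and the closest work is that of Chuzhoy and Khanna~\cite{ck}. They rule out ratio $2^{\Omega(\log^{1-\delta}N)}$ for every $\delta>0$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. They also derive a polynomial factor, assuming that NP has constant-query PCPs with perfect completeness and polynomially small error. To our knowledge that assumption is still open. Our reduction is deterministic and uses no PCP.

Several of our tools are borrowed. Confining paths by convex label increments is the labeling idea of~\cite{ck}, and the derandomization follows Bilu and Linial~\cite{bl}. Taking a conjunction over hash functions of a disjunction over hash values is due to Marx~\cite{marx}. We also use self-correction~\cite{blr}, recursion in the manner of proof composition~\cite{as}, and the opening of a polynomial by division, as in~\cite{kzg}. Recording only class sizes and leaving the rest to a permutation resembles a step in~\cite{cygan}. Lemma~\ref{lem:lift} is a form of correlated agreement for Reed--Solomon codes~\cite{bciks,habock}. We include a proof, which combines interpolation and lifting~\cite{arorasudan,hkss} with the peeling argument used for joints~\cite{kss}.

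\section{Definitions and Problem Statement}\label{sec:defn}

We use the model of~\cite{rso}. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

\subsection{Modeling the environment}

A \emph{world graph} $\mathcal G$ is a directed multigraph $(V,E)$ with an initial vertex $v_0$ and a finite set $S$ of sensors. Each sensor has its own set of events, and each edge $e$ carries a set $\lambda(e)$ of events, possibly empty. A \emph{walk} starts at $v_0$ and may have length zero.

Given a selection $M\subseteq S$, the \emph{observation} of a walk is formed as follows. Replace each edge $e$ by the set of those events in $\lambda(e)$ that belong to sensors in $M$, and then delete the empty sets.

\subsection{Itinerary validation}

An \emph{itinerary} is a deterministic finite automaton $\mathcal I$ over the alphabet $E$.

\begin{definition}[Certifying selection]
A set $M\subseteq S$ \emph{certifies} $\mathcal I$ if no walk accepted by $\mathcal I$ has the same observation as a walk rejected by $\mathcal I$.
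\end{definition}

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{
\textbf{Problem: MSSVI}\\[2pt]
\emph{Input:} A world graph $\mathcal G$ and an itinerary $\mathcal I$.\\
\emph{Output:} A certifying selection of least size $\OPT$, or a report that the instance is infeasible.}}
\medskip

\begin{definition}[Restrictions]
An instance has a \emph{single walk} if $\mathcal I$ accepts exactly one walk. It has \emph{unshared sensors} if every sensor has one event, that event occurs on exactly one edge, and no edge carries two events. It is \emph{acyclic} if $\mathcal G$ has no directed cycle.
\end{definition}

With unshared sensors, a selection is a set of edges. The observation of a walk is then its subsequence of selected edges.

\subsection{Monotone formulas}

A \emph{monotone formula} is built from variables by conjunctions and disjunctions of any arity. An empty disjunction is false, and we never use empty conjunctions. We identify an assignment with its set of true variables, and write $\opt(\Phi)$ for the least size of a set satisfying $\Phi$.

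\section{Reading Messages with Monotone Formulas}\label{sec:read}

A monotone formula cannot forbid an assignment from claiming two values for the same quantity. The device below removes this ambiguity, even for assignments far larger than the intended ones.

\begin{definition}[Reader]
A \emph{$(D,t)$-reader} consists of a set of variables, an integer $k\ge1$, nonempty sets of \emph{seeds} and \emph{names}, and a monotone formula $R_{s,a}(j,b)$ for every seed $s$, name $a$, index $j\in[D]$, and block $b\in\{0,1\}^t$. It must satisfy two conditions.
\begin{enumerate}
\item[(R1)] Every message $x=(x_1,\dots,x_D)$ of $t$-bit blocks has an \emph{encoding}: a set of at most $k$ variables on which, for every $s$, some $a$ makes all the $R_{s,a}(j,x_j)$ true.
\item[(R2)] Every set $M$ of at most $2^tk$ variables has a \emph{clean} seed $s$: for each $a$ and $j$, at most one $b$ makes $R_{s,a}(j,b)$ true on $M$.
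\end{enumerate}
\end{definition}

Call a function $f$ \emph{attainable} if, for all large $t$ and all $D\le f(t)$, a $(D,t)$-reader can be written down deterministically in time $2^{O(t)}$. The constant in the exponent must not depend on $D$. Our goal is to attain $f(t)=2^t$. We first attain a slowly growing function, and then show how to enlarge it.

\subsection{Short messages}

\begin{lemma}\label{lem:base}
The function $\frac12\log t$ is attainable.
\end{lemma}

\begin{proof}
Greedily construct a binary code with $2^t$ words, length $24t$, and distance $6t$. This is possible because a ball of radius $6t$ has at most $2^{20t}$ words. If $w$ is the word for block $b$, put $B_b=\{2i-w_i: i\in[24t]\}\subseteq[48t]$. Then $|B_b|=24t$, and $|B_b\cup B_{b'}|\ge30t$ for $b\ne b'$.

Create a variable $y(b,A,r)$ for every block $b$, set $A\subseteq B_b$, and string $r\in\{0,1\}^{24t}$. Let $k=D2^{24t}$, and define
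\begin{multline*}
W(b,A,r)=y(b,A,r)\;\wedge\\
\bigwedge_{r'}\bigvee_{A'\subseteq B_b}\bigl(y(b,A',r')\wedge y(b,A\triangle A',r\oplus r')\bigr).
\end{multline*}

A seed is a set $s\subseteq[48t]$. Fix an order on the subsets of $[D]$. A name is a sorted sequence of $48t$ such subsets, in which each $j$ occurs $24t$ times, with one bit attached to each term. There are at most $(48t+1)^{2^D}2^{48t}=2^{O(t)}$ names. Let $r_j(a)$ list the bits attached to the terms of $a$ that contain $j$, and set
\[
R_{s,a}(j,b)=W\bigl(b,\;s\cap B_b,\;r_j(a)\bigr).
\]

(R1) Given $x$, sort the elements $i\in[48t]$ by their patterns $\{j: i\in B_{x_j}\}$. For $A\subseteq B_{x_j}$, let $\psi_j(A)$ list the indicator bits of $A$ on $B_{x_j}$ in this sorted order. The encoding consists of all $y(x_j,A,\psi_j(A))$. Since $\psi_j$ is an $\F_2$-linear bijection, each $W(x_j,A,\psi_j(A))$ is true. Given $s$, take as name the sorted patterns with the indicator bits of $s$ attached. Then $r_j(a)=\psi_j(s\cap B_{x_j})$ for every $j$.

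(R2) Put $h=2^tD$, so that $|M|\le h2^{24t}$. Let $n(r)$ count the variables of $M$ with last entry $r$. For each $r$, averaging gives an $r'$ with $n(r')+n(r\oplus r')\le2h$. Hence at most $n(r')\,n(r\oplus r')\le h^2$ pairs $(b,A)$ make $W(b,A,r)$ true.

It follows that at most $|M|h^2$ tuples $(b,A,b',A',r)$ make both $W(b,A,r)$ and $W(b',A',r)$ true. An unclean seed satisfies $s\cap B_b=A$ and $s\cap B_{b'}=A'$ for some such tuple with $b\ne b'$. Each tuple accounts for at most a $2^{-30t}$ fraction of the seeds. The unclean fraction is therefore at most $h^32^{-6t}=D^32^{-3t}<1$.
\end{proof}

\subsection{Lifting an agreement}

The next lemma says that a large agreement at a typical value of $Z$ holds identically in $Z$.

\begin{lemma}\label{lem:lift}
Let $\F$ be a finite field, $K\ge\kappa\ge1$, and $d\ge0$. Let $I$ be a set of at most $K$ pairs $(v,Q)$, where $v\in\F$ and $Q\in\F[Z]$ has degree at most $d$. There are at most $20dK^5$ \emph{exceptional} elements of $\F$, and a set $\mathcal C$ of at most $K$ polynomials $\Gamma(X,Z)$ of degree at most $\kappa$ in $X$ and $d$ in $Z$, with the following property.

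Suppose that $z$ is not exceptional, that $J\subseteq I$ has more than $3\sqrt{\kappa K}$ distinct first coordinates, and that some $g\in\F[X]$ of degree at most $\kappa$ has $g(v)=Q(z)$ for all $(v,Q)\in J$. Then some $\Gamma\in\mathcal C$ has $\Gamma(v,Z)=Q(Z)$ for all $(v,Q)\in J$.
\end{lemma}

\begin{proof}
Give $X^\alpha Y^\beta$ weight $\alpha+\kappa\beta$, and put $\Delta=\lceil2\sqrt{\kappa K}\rceil$. At least $\Delta^2/(2\kappa)>K$ monomials have weight at most $\Delta$. Choose a nonzero $G(X,Y)$ over $\F(Z)$, of least weighted degree, that vanishes on $I$. Its weighted degree is at most $\Delta$. By Cramer's rule we may take its coefficients in $\F[Z]$, of degree at most $Kd\Delta$.

If $I$ is nonempty, some partial derivative of $G$ is a nonzero polynomial. Otherwise $G$ would be a $p$th power over the algebraic closure of $\F(Z)$, where $p$ is the characteristic. Its $p$th root would vanish on $I$ and have smaller weighted degree. This contradicts minimality, because solvability of a linear system is unchanged by extending the field. Again by minimality, the nonzero derivative fails to vanish at some pair of $I$.

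Remove that pair and repeat. This orders $I$ as $(v_1,Q_1),(v_2,Q_2),\dots$, and gives polynomials $G_i$ that vanish at the $i$th and all later pairs. Write
\[
G_i(v_i+X,\,Q_i+Y)=\rho Y+\sum_{2\alpha+\beta\ge2}\rho_{\alpha\beta}X^\alpha Y^\beta .
\]
These coefficients have degree at most $e=4dK^2$ in $Z$, and $\rho,\rho_{10}$ are not both zero. Declare exceptional the roots of whichever of these two are nonzero.

When $\rho\ne0$, the power series root $Y=\sum_{a\ge1}c_aX^a$ is determined by
\begin{equation}\label{eq:hensel}
\rho c_a=-\sum\rho_{\alpha\beta}\,c_{a_1}\cdots c_{a_\beta},
\end{equation}
where the sum is over $2\alpha+\beta\ge2$ and $\alpha+a_1+\dots+a_\beta=a$. By induction, $\rho^{2a-1}c_a$ is a polynomial of degree at most $(2a-1)e$. Put $\Gamma_i=Q_i+\sum_{a=1}^{\kappa}c_a(X-v_i)^a$. For each $(v,Q)\in I$, the expression $\rho^{2\kappa}(\Gamma_i(v,Z)-Q)$ is a polynomial of degree at most $(2\kappa+1)e$. If it is nonzero, declare its roots exceptional. In all, at most $2Ke+K^2(2\kappa+1)e\le20dK^5$ elements are exceptional.

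Now take $z,J,g$ as in the statement, and let $(v_i,Q_i)$ be the first pair of $J$. At $Z=z$, the polynomial $G_i(X,g(X))$ has degree at most $\Delta$ and more than $\Delta$ roots, so it is zero. Differentiating at $v_i$ gives $\rho_{10}(z)+g'(v_i)\rho(z)=0$. As $z$ is not exceptional, this forces $\rho(z)\ne0$.

The coefficients of $g(v_i+X)$ obey~\eqref{eq:hensel} at $Z=z$, so $g=\Gamma_i(X,z)$. For $(v,Q)\in J$, the difference $\Gamma_i(v,Z)-Q$ thus vanishes at $z$, and hence identically. Interpolating through $\kappa+1$ of these pairs shows that $\Gamma_i$ is a polynomial of degree at most $d$ in $Z$. Let $\mathcal C$ consist of those $\Gamma_i$ that are such polynomials.
\end{proof}

\subsection{Chains}

We now describe short local records that attest to the value of a polynomial of high degree. Fix $m\ge2$, put $c=m^2$, and choose a prime $p$ with $c<p\le2c$. Let $\F$ be a finite field of characteristic $p$, and let $U\subseteq\F$ be an $\F_p$-subspace.

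A \emph{line} is a set $\ell=\{u+\xi v:\xi\in\F_p\}\subseteq U$ with $v\ne0$. Fix one direction $v_\ell$ for each line. Each point lies on $n_0=(|U|-1)/(p-1)$ lines, whose directions are distinct, and there are $L=|U|n_0/p$ lines. Define two vectors of length $m$:
\begin{align*}
\gamma(X)&=(X,X^p,\dots,X^{p^{m-1}}),\\
w(Z)&=(1,Z,Z^m,\dots,Z^{m^{m-2}}).
\end{align*}

\begin{definition}[Chain]
For $z\in\F$, a \emph{$z$-chain on $\ell$} gives each $u\in\ell$ a \emph{label} $(f_i(u),g_i(u))_{i=0}^{c}$, with $f_i(u)\in\F$ and $g_i(u)\in\F^m$, such that for all $i<c$ and $u\in\ell$,
\begin{align}
\langle\gamma(v_\ell),g_i(u)\rangle&=-\sum_{\xi\in\F_p\setminus\{0\}}\xi^{-1}f_i(u+\xi v_\ell),\label{eq:der}\\
f_{i+1}(u)&=\langle w(z),g_i(u)\rangle.\label{eq:step}
\end{align}
Its \emph{base} is the function $f_0$ on $\ell$. It has \emph{top} $a$ if $f_c(u)=a$ for all $u\in\ell$.
\end{definition}

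The conditions are linear, so the difference of two $z$-chains on $\ell$ is again one.

\begin{lemma}\label{lem:honest}
Let $Q\in\F[Z]$ have degree less than $m^{m-1}$. For all $z$ and $\ell$ there is a $z$-chain on $\ell$ with top $Q(z)$, such that the base does not depend on $z$ and the label at a point does not depend on $\ell$.
\end{lemma}

\begin{proof}
Writing exponents in base $m$ gives a homogeneous polynomial $F$ of degree $c$ in $m$ variables with $c!\,F(w(Z))=Q(Z)$. Put $F_i=\langle w(z),\nabla\rangle^iF$, $f_i(u)=F_i(\gamma(u))$, and $g_i(u)=\nabla F_i(\gamma(u))$. Then~\eqref{eq:step} holds, $F_0=F$, and $F_c$ is the constant $Q(z)$.

Since $\gamma$ is $\F_p$-linear, $f_i(u+\xi v_\ell)=F_i(\gamma(u)+\xi\gamma(v_\ell))$. This is a polynomial in $\xi$ of degree less than $p$, and both sides of~\eqref{eq:der} equal its linear coefficient.
\end{proof}

In contrast, chains cannot attest to a function with a pole, even when many alternative bases and labels are allowed.

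\begin{lemma}\label{lem:pole}
Let $H\ge p^m$ be an integer and $|U|\ge H^{20}$. Let $\alpha,\theta\in\F$ with $\theta\ne0$, and let $\mathcal Z\subseteq\F\setminus\{\alpha\}$. Suppose that, for at least half of the pairs $(z,\ell)$ with $z\in\mathcal Z$, a $z$-chain on $\ell$ with top $\theta/(z-\alpha)$ is given. Suppose also that at most $H$ different bases occur for each $\ell$, and at most $H$ different labels for each $(z,u)$. Then $|\mathcal Z|<|U|^{12}$.
\end{lemma}

\begin{proof}
Assume that $|\mathcal Z|\ge|U|^{12}$, and put $\Omega=L|\mathcal Z|^2$. A \emph{triple} is a tuple $(\ell,z,z')$ whose two chains are both given and have the same base. By Cauchy--Schwarz there are at least $\Omega/(4H)$ triples.

The \emph{row} of a triple is $(\ell,z)$. For $u\in\ell$, its \emph{star at $u$} consists of $u,z,z'$ and its two labels at $u$. Put $\eta=1/(16pH^3)$, so that $1/\eta\le H^5$. We remove triples in two ways.
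\begin{itemize}
\item To \emph{prune} is to repeatedly empty any row with fewer than $\eta|\mathcal Z|$ surviving triples, and any star with fewer than $\eta n_0$.
\item To \emph{discard} an element of $\mathcal Z$ is to remove all triples that contain it.
\end{itemize}
Each row or star is emptied at most once. However often we prune, the total number of triples lost to pruning is at most
\[
L|\mathcal Z|\cdot\eta|\mathcal Z|+|U||\mathcal Z|^2H^2\cdot\eta n_0\le\Omega/(8H).
\]
Each discard loses at most $2\Omega/|\mathcal Z|$ triples. So some triple survives if we make fewer than $|\mathcal Z|/(16H)$ discards.

Let $K=|U|/\eta\le|U|^2$. For $i=0,\dots,c$ we construct sets $\mathcal P_i(u)$, each of at most $K$ polynomials of degree at most $im^{m-2}$, and maintain this invariant:
\begin{quote}
For every surviving $(\ell,z,z')$ and every $u\in\ell$, some $P_u\in\mathcal P_i(u)$ takes at $z$ and $z'$ the values $f_i(u)$ of the two respective chains.
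\end{quote}
For $i=0$, use as constant polynomials the at most $n_0H\le K$ values that bases take at $u$.

Suppose the invariant holds for some $i<c$. Discard every element at which two distinct members of some $\mathcal P_i(u)$ agree, and prune. The tuple $(P_u)_{u\in\ell}$ of a triple is now determined by $(\ell,z)$, and also by $(\ell,z')$. A tuple that occurs on $\ell$ occurs throughout a row, hence with at least $\eta|\mathcal Z|$ values $z'$. Different tuples use different values $z'$. Thus at most $1/\eta$ tuples occur on each line. This bound does not grow with $i$.

For each surviving triple and each $u\in\ell$, form the pair
\[
\Bigl(v_\ell,\;-\sum_{\xi\ne0}\xi^{-1}P_{u+\xi v_\ell}\Bigr).
\]
The set $I_u$ of pairs formed at $u$ has size at most $n_0/\eta\le K$. Apply Lemma~\ref{lem:lift} to each $I_u$, with $\kappa=p^{m-1}$ and $d=im^{m-2}$, to obtain $\mathcal C_u$. Discard all exceptional elements and prune again.

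Consider a surviving star at $u$. Its triples lie on distinct lines, so they give a set $J\subseteq I_u$ with at least $\eta n_0$ distinct first coordinates. This exceeds $3\sqrt{\kappa K}$, because $n_0\ge|U|/p$ and $9\kappa p^2\eta^{-3}\le H^{18}<|U|$.

Let $\mathbf g$ and $\mathbf g'$ be the vectors $g_i(u)$ in the star's two labels. By~\eqref{eq:der}, every $(v,Q)\in J$ has $Q(z)=\langle\gamma(v),\mathbf g\rangle$ and $Q(z')=\langle\gamma(v),\mathbf g'\rangle$. Lemma~\ref{lem:lift} gives a $\Gamma\in\mathcal C_u$ passing through all of $J$. As $|J|>\kappa$,
\[
\Gamma(X,z)=\langle\gamma(X),\mathbf g\rangle,\qquad
\Gamma(X,z')=\langle\gamma(X),\mathbf g'\rangle .
\]
Let $\widehat\Gamma(Z)$ be the vector of coefficients of $X,X^p,\dots,X^{p^{m-1}}$ in $\Gamma$. By~\eqref{eq:step}, the polynomial $\langle w(Z),\widehat\Gamma(Z)\rangle$ takes the two values $f_{i+1}(u)$ at $z$ and $z'$. So $\mathcal P_{i+1}(u)=\{\langle w,\widehat\Gamma\rangle:\Gamma\in\mathcal C_u\}$ restores the invariant.

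Finally, discard the roots of the nonzero polynomials $(Z-\alpha)P-\theta$, for all $u$ and all $P\in\mathcal P_c(u)$. By the invariant and the assumed tops, this removes every remaining triple. But $m^m\le H$ and $c+1\le H$, so the total number of discards is at most
\[
21(c+1)|U|\,m^mK^5\le21H^2|U|^{11}<|\mathcal Z|/(16H).
\]
This is a contradiction.
\end{proof}

\subsection{Long messages}

A long message can be stored as a polynomial, while a reader for short messages stores the chains.

\begin{lemma}\label{lem:boost}
Let $f(t)\le2^t$ be nondecreasing and unbounded. If $(\log f)^5$ is attainable, then so is $f$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Given $D\le f(t)$, take the least $m\ge2$ with $m^{m-1}\ge D$, and choose $c$ and $p$ as above. Then $m\log m=O(\log f(t))$, so $p^m=2^{O(t)}$ and $m=o(\log f(t))$.

Let $A=2^{O(t)}$ be an integer that bounds the number of names of the assumed $(D',3t)$-readers, for all admissible $D'$. Put $H=\max(A^2,p^m)$. Take $U$ and $\F$ as small as possible with
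\[
|U|\ge H^{20},\qquad |\F|\ge3D4^t|U|^{12}.
\]
Both have size $2^{O(t)}$. An element of $\F$ fits in $O(1)$ blocks of $3t$ bits, with no $\F_p$-coordinate split between blocks. A chain therefore fits in $D'=O(m^5)$ blocks, and its base and labels are subsequences of these. For large $t$ we have $D'\le(\log f(3t))^5$. So a $(D',3t)$-reader is available; call it the \emph{inner} reader, and let $k'$ be its integer.

\emph{Variables.} Identify $\{0,1\}^t$ with a subset of $\F$, and fix distinct $\alpha_1,\dots,\alpha_D\in\F$. The new seeds are the elements $z$ of $\F$ other than the $\alpha_j$. The new names are all elements of $\F$.

A \emph{test} is a tuple $(j,z,\ell)$ with $j\in[D]$. It touches $p+2$ \emph{addresses}: the chain address $(j,z,\ell)$, the base address $(j,\ell)$, and the label addresses $(j,z,u)$ for $u\in\ell$. Give each address $\sigma$ its own copy $R^\sigma$ of the inner reader. If $\sigma$ is touched by $q$ tests, replace each variable of its copy by a conjunction of $q$ fresh variables. Let $k$ be $(p+2)k'$ times the number of tests.

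\emph{Formulas.} Fix $z,a,j,b$ and a line $\ell$. We need a monotone formula, in atoms ``block $i$ equals $y$'', stating that the blocks spell a $z$-chain on $\ell$ with top $(a-b)/(z-\alpha_j)$. It need only be correct when at most one atom per block is true.

The condition is a system of $t^{O(1)}$ affine equations over $\F_p$. For each equation, split the blocks into two halves, take a disjunction over the possible partial sums, and recurse. At a single block, take the disjunction of the well-formed values that give the required sum. The size per equation is $O((2p)^{\lceil\log D'\rceil}2^{3t})=2^{O(t)}$.

Let $\chi=(j,z,\ell)$. Write $C^{\ell}_{s,n}$ for this formula with each atom replaced by $R^\chi_{s,n}(i,y)$, where $s$ and $n$ are an inner seed and name. For each of the other $p+1$ addresses $\sigma$ of the test, let $\sigma(i)$ be the position within a chain of the $i$th block of that base or label. Define
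\begin{align*}
B^{\ell}_{s,n}&=\bigwedge_{\sigma,\,s'}\bigvee_{n'}\bigwedge_i\bigvee_y
\bigl(R^\chi_{s,n}(\sigma(i),y)\wedge R^\sigma_{s',n'}(i,y)\bigr),\\
R_{z,a}(j,b)&=\bigwedge_{\ell,\,s}\bigvee_n\bigl(C^{\ell}_{s,n}\wedge B^{\ell}_{s,n}\bigr).
\end{align*}
All of this can be written down in time $2^{O(t)}$.

(R1) Let $Q$ have degree less than $D$, with $Q(\alpha_j)=x_j$. Apply Lemma~\ref{lem:honest} to each polynomial $(Q-x_j)/(Z-\alpha_j)$. At each address, encode the resulting chain, base, or label, padded with zeros. This uses at most $k$ variables. For seed $z$, the name $a=Q(z)$ makes every $R_{z,a}(j,x_j)$ true.

(R2) Let $|M|\le2^tk$. Call an address \emph{overloaded} if more than $2^{3t}k'$ of its inner variables are true, and call a test \emph{spoiled} if it touches such an address. At most $|M|/(2^{3t}k')$ tests are spoiled. This is a fraction at most $(p+2)4^{-t}\le1/(4D)$ of all tests. So at least half of the seeds $z$ are \emph{good}, meaning that for every $j$ at least half of the tests $(j,z,\ell)$ are unspoiled.

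At every address that is not overloaded, fix a clean inner seed. Each inner name then determines at most one base or label, so a base or label address has a \emph{list} of at most $A$ values. Suppose $R_{z,a}(j,b)$ is true and $(j,z,\ell)$ is unspoiled. Taking the clean seeds in the conjunctions yields a $z$-chain on $\ell$ with top $(a-b)/(z-\alpha_j)$, whose base and labels belong to these lists.

Fix $j$ and $b\ne b'$. Let $\mathcal Z$ be the set of good seeds at which some name makes both $R_{z,a}(j,b)$ and $R_{z,a}(j,b')$ true. For each unspoiled test $(j,z,\ell)$ with $z\in\mathcal Z$, subtract the two chains. The difference has top $(b'-b)/(z-\alpha_j)$, and each address receives at most $A^2\le H$ different bases or labels. Lemma~\ref{lem:pole} gives $|\mathcal Z|<|U|^{12}$.

Hence fewer than $D4^t|U|^{12}$ good seeds are unclean. There are at least $(|\F|-D)/2\ge D4^t|U|^{12}$ good seeds, so one is clean.
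\end{proof}

\begin{lemma}\label{lem:gap}
Given a 3-CNF formula $\varphi$ of sufficiently large length $n$, one can compute in polynomial time an integer $k\ge1$ and a monotone formula $\Phi$, with no empty disjunction, such that $\opt(\Phi)\le k$ if $\varphi$ is satisfiable and $\opt(\Phi)>nk$ otherwise.
\end{lemma}

\begin{proof}
For large $t$, $(\log((5\log t)^5))^5\le\frac12\log t$. Starting from Lemma~\ref{lem:base}, three applications of Lemma~\ref{lem:boost} attain $(5\log t)^5$, then $t^5$, and then $2^t$.

Take an $(n,t)$-reader with $t=\lceil\log n\rceil$. Obtain $\varphi_{s,a}$ from $\varphi$ by replacing the $j$th variable by $R_{s,a}(j,1^t)$ and its negation by $R_{s,a}(j,0^t)$. Put $\Phi=\bigwedge_s\bigvee_a\varphi_{s,a}$.

By (R1), the encoding of a satisfying assignment satisfies $\Phi$. Conversely, let a set of size at most $nk$ satisfy $\Phi$. At a clean seed, some name makes a literal true in every clause, and never makes two opposite literals true. So $\varphi$ is satisfiable.

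Lastly, replace every empty disjunction by a conjunction of $nk+1$ fresh variables. This does not change the value of $\Phi$ on any set of size at most $nk$.
\end{proof}

\section{Hardness of Approximating MSSVI}\label{sec:hard}

A variable of $\Phi$ may occur many times, whereas an unshared sensor occurs once. Merging the occurrences into one edge would let a path enter at one occurrence and leave at another. We instead overlay many copies of the formula, in such a way that a path that leaves its own copy can never return to it.

\begin{lemma}\label{lem:unshare}
Given a monotone formula $\Phi$ with no empty disjunction, one can construct in polynomial time an integer $P$ and an acyclic digraph $G$ with the following properties. Some arcs of $G$ are designated \emph{checkpoints}. There are at most $P$ pairs $(s_i,t_i)$ of vertices, all distinct, and no arc enters any $s_i$ or leaves any $t_i$. The least number $\mc$ of checkpoints meeting every $s_i$--$t_i$ path, for all $i$, satisfies
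\[
P\opt(\Phi)/32\le\mc\le P\opt(\Phi).
\]
\end{lemma}

\begin{proof}
Turn $\Phi$ into a two-terminal \emph{network}. A variable becomes an arc labeled by that variable, a disjunction becomes a series composition, and a conjunction becomes a parallel composition. By induction, $M$ satisfies $\Phi$ exactly when every source--sink path has a label in $M$. Add parallel duplicates of arcs until their number is a power of two $\mu\ge1024$. The network has at most $\mu+1$ vertices.

\emph{Tracks.} Put $d=\mu^6$ and $T=2\mu d$. The \emph{sites} are the elements of $[T]\times[2Td]\times[2Td^2]$, and $P=4T^3d^3$ is their number. For $a\in[Td]$, $b\in[Td^2]$, and a \emph{slope} $r\in[d]$, define a \emph{track} by
\[
\pi(\tau)=(\tau,\;a+r\tau,\;b+r^2\tau),\qquad 0\le\tau\le T.
\]
Divide the sites $\pi(1),\dots,\pi(T)$ into $2\mu$ \emph{stretches} of $d$ consecutive sites. There are $T^2d^4\le P$ tracks and exactly $P/4$ stretches. Each site lies on at most $d$ stretches, at most one for each slope.

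\emph{A coloring.} We color each incidence between a stretch and one of its sites by an arc of the network. For an arc $e$, let $A_e$ be the symmetric matrix, indexed by stretches and sites, whose entry is $1-1/\mu$ on incidences colored $e$, is $-1/\mu$ on other incidences, and is zero elsewhere. We want $\|A_e\|\le\mu^4$ for every $e$, in operator norm.

Suppose the colors are uniform and $100$-wise independent. In the expectation of $\operatorname{tr}A_e^{100}$, a closed walk that uses some incidence exactly once contributes zero. Every other walk uses at most $50$ distinct incidences and contributes at most $1$. Such a walk is specified by its start, by saying at each step either ``new'' or which earlier incidence is reused, and by at most $50$ choices among at most $d$ neighbors. There are $5P/4\le\mu^{40}$ starts. Hence
\[
\mathbb E\sum_e\operatorname{tr}A_e^{100}\le\mu^{41}\,51^{100}\,d^{50}\le\mu^{400}.
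\]
Polynomials of degree less than $100$ over a binary field of polynomial size give such colors from a sample space of polynomial size. Search it for a coloring whose sum of traces is at most $\mu^{400}$. That coloring has the required norms.

\emph{The digraph.} Construct $G$ as follows.
\begin{itemize}
\item For each variable $y$ and site $q$, create one checkpoint $(y,q)$, with its own tail and head.
\item For each track $\pi$, time $0\le\tau\le T$, and network vertex $v$, create a vertex $(\pi,\tau,v)$. For $\tau\ge1$, add a waiting arc from $(\pi,\tau-1,v)$ to $(\pi,\tau,v)$.
\item Suppose the incidence of $\pi$ with $\pi(\tau)$ is colored by an arc from $v$ to $v'$ with label $y$. Add an arc from $(\pi,\tau-1,v)$ to the tail of $(y,\pi(\tau))$, and an arc from its head to $(\pi,\tau,v')$.
\item For each track $\pi$, form the pair consisting of $(\pi,0,\text{source})$ and $(\pi,T,\text{sink})$.
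\end{itemize}
Time advances along every path, so $G$ is acyclic.

\emph{Upper bound.} Consider a path joining the pair of a track $\pi$ of slope $r$. At each time $\tau$ it visits one vertex $(\pi_\tau,\tau,v_\tau)$, and $\pi_{\tau-1}(\tau)=\pi_\tau(\tau)$. Let $r_\tau$ be the slope of $\pi_\tau$. Summing displacements over $0\le\tau<T$ gives $\sum r_\tau=Tr$ and $\sum r_\tau^2=Tr^2$. Therefore $\sum(r_\tau-r)^2=0$, and every $\pi_\tau$ equals $\pi$.

The path thus traces a source--sink path of the network, crossing a checkpoint for each of its labels. If $M$ satisfies $\Phi$, the $P|M|$ checkpoints $(y,q)$ with $y\in M$ meet all such paths.

\emph{Lower bound.} Let $X$ be a set of at most $P\opt(\Phi)/32$ checkpoints. Call $y$ \emph{heavy} on a stretch if $(y,q)\in X$ for more than half of its sites $q$. Each checkpoint is counted on at most $d$ stretches, so there are at most $2|X|$ pairs consisting of a stretch and a variable heavy on it. Hence at most $P/16$ stretches have $\opt(\Phi)$ or more heavy variables.

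For an arc $e$ with label $y$, let $O_e$ be the set of sites $q$ with $(y,q)\notin X$. Call a stretch \emph{unlucky for $e$} if $y$ is not heavy on it, yet none of its incidences with $O_e$ has color $e$. At such a stretch, the vector $A_e\mathbf 1_{O_e}$ has entry at most $-d/(2\mu)$. Its squared norm is at most $\mu^8P$. So at most $4P/\mu^2$ stretches are unlucky for $e$, and at most $4P/\mu\le P/16$ are unlucky for some arc.

At least half of the $P/4$ stretches have neither defect, so some track $\pi$ has at least $\mu$ such stretches. Let $W_\tau$ be the set of $v$ for which $(\pi,\tau,v)$ is reachable from $(\pi,0,\text{source})$ while avoiding $X$. Because of the waiting arcs, $W_\tau$ never shrinks.

Suppose the sink is not in $W_\tau$ just before one of these stretches. The heavy variables are too few to satisfy $\Phi$, so some source--sink path of the network has no heavy label. That path has an arc $e$ leaving $W_\tau$. The stretch is not unlucky for $e$, so the head of $e$ is reached by the end of the stretch. After $\mu$ such stretches the sink has been reached. Hence $X$ fails to separate the pair of $\pi$.
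\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\varepsilon>0$ for which the following is NP-hard: given a feasible MSSVI instance of length $N$ and an integer $k^*\ge1$, distinguish $\OPT\le k^*$ from $\OPT>N^\varepsilon k^*$. This holds for each of these classes:
\begin{enumerate}
\item[(a)] instances with a single walk and unshared sensors;
\item[(b)] acyclic instances with unshared sensors;
\item[(c)] acyclic instances with a single walk.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a 3-CNF formula $\varphi$ of length $n$, obtain $\Phi$ and $k$ from Lemma~\ref{lem:gap}. Obtain $G$, $P$, and pairs $(s_1,t_1),\dots,(s_q,t_q)$ from Lemma~\ref{lem:unshare}. For (a) and (b), give each checkpoint its own sensor and leave the other arcs of $G$ without one. For every $i$, add a \emph{direct edge} from $s_i$ to $t_i$, also without a sensor.

(a) Add a vertex $s_{q+1}$. For each $i$, add a \emph{link} from $t_i$ to $s_{i+1}$ with its own sensor. Let $v_0=s_1$. The itinerary is the one walk that alternates direct edges and links until it reaches $s_{q+1}$.

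Suppose $M$ consists of all links and a set of checkpoints separating all pairs. A walk with the itinerary's observation crosses the links once each, in order, and crosses no other selected edge. Before the $i$th link it travels unobserved from $s_i$ to $t_i$. No other $s_j$ can be entered during this piece, so the piece is either the direct edge or a path in $G$. The second is impossible. No edge leaves $s_{q+1}$, so the walk is the itinerary. Thus $M$ certifies.

Conversely, suppose the checkpoints in $M$ miss some $s_i$--$t_i$ path of $G$. Substituting that path for the $i$th direct edge gives a rejected walk with the same observation. Therefore $\mc\le\OPT\le\mc+q$.

(b) In place of the links, add vertices $v_0$ and $v_1$. For each $i$, add an \emph{entrance} from $v_0$ to $s_i$ and an \emph{exit} from $t_i$ to $v_1$, each with its own sensor. The world is acyclic. The itinerary consists of the $q$ walks that take an entrance, a direct edge, and an exit.

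When all entrances and exits are selected, the observation reveals $i$. A rejected walk can then imitate the $i$th accepted walk only through an unobserved $s_i$--$t_i$ path of $G$. As in (a), any such path also defeats every selection that misses it. Therefore $\mc\le\OPT\le\mc+2q$.

In both cases, put $k^*=3Pk$. If $\varphi$ is satisfiable, then $\OPT\le k^*$. Otherwise $\OPT>Pnk/32=nk^*/96$.

(c) Take the network of $\Phi$ as the world, with its source as $v_0$ and its variables as sensors of one event each. Add an edge with no sensor from source to sink, and an exit from the sink to a new vertex, carrying a new sensor. These two edges form the itinerary. A selection certifies exactly when it contains the exit sensor and meets every source--sink path of the network. So $\OPT=\opt(\Phi)+1$, and $k^*=2k$ gives a gap of at least $n/2$.

All these instances are feasible, and $N\le n^C$ for some constant $C$. For large $n$ we have $n/96\ge\sqrt n$, so $\varepsilon=1/(2C)$ suffices.
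\end{proof}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates MSSVI within $N^\varepsilon$, even for a single walk and unshared sensors.
\end{corollary}

\begin{corollary}\label{cor:multicut}
For some $\varepsilon'>0$, it is NP-hard to approximate within $N^{\varepsilon'}$ the least number of arcs whose removal separates given source--sink pairs in an acyclic digraph of size $N$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:unshare}, replace each arc that is not a checkpoint by a bundle of parallel two-arc paths, more of them than there are checkpoints. An optimal solution cannot sever a bundle, so its size is $\mc$. Now apply Lemma~\ref{lem:gap}.
\end{proof}

\section{MSSVI via Minimum Cuts}\label{sec:alg}

The cycles in Theorem~\ref{thm:hard}(a) allow deviations from different parts of the itinerary to pass through the same sensor. Without cycles this cannot happen, and the problem splits into independent cuts.

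\begin{theorem}\label{thm:easy}
MSSVI can be solved in polynomial time on acyclic instances with a single walk and unshared sensors.
\end{theorem}

\begin{proof}
Find the accepted walk $e_1\cdots e_n$ by searching the product of $\mathcal G$ and $\mathcal I$. Let $v_0,\dots,v_n$ be its vertices. Give an edge price $1$ if it has a sensor, and price $\infty$ otherwise.

A \emph{detour in $[a,b]$} is a nonempty path between two of $v_a,\dots,v_b$ that uses no itinerary edge and has no itinerary vertex in its interior. By acyclicity it leads from an earlier vertex to a later one. Let $c(a,b)$ be the least price of an edge set meeting all these detours. This is a minimum cut. To compute it, delete the itinerary edges and the itinerary vertices outside the interval. Then move all tails at $v_a,\dots,v_b$ to a new source, and all heads at these vertices to a new sink.

Suppose the itinerary edges in $M$ have indices $i_1<\dots<i_q$, and put $i_0=0$. We claim that $M$ certifies exactly when
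\begin{enumerate}
\item $i_q=n$;
\item $M$ contains every edge leaving $v_n$; and
\item $M$ meets every detour in each interval $[i_{j-1},i_j-1]$.
\end{enumerate}
If a condition fails, then respectively shortening the walk, extending it, or splicing in a detour preserves the observation.

Conversely, suppose all three hold. A walk with the same observation consists of $e_{i_1},\dots,e_{i_q}$ and unobserved pieces, and its final piece is empty. By acyclicity, the piece from $v_{i_{j-1}}$ to $v_{i_j-1}$ meets the itinerary only within that interval. It contains no detour, so it follows the itinerary. This proves the claim.

Detours in disjoint intervals occupy disjoint ranges of a topological order, and none uses an edge leaving $v_n$. The cuts can therefore be chosen independently. Set $F(0)=0$ and
\[
F(i)=\operatorname{price}(e_i)+\min_{0\le a<i}\bigl(F(a)+c(a,i-1)\bigr).
\]
The optimum is $F(n)$ plus the price of the edges leaving $v_n$, and the value $\infty$ means infeasibility. The computation uses $O(n^2)$ minimum cuts, and tracing back the minimizers recovers the selection.
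\end{proof}

\section{Conclusion}

Selecting sensors to validate an itinerary is NP-hard to approximate within a polynomial factor. Neither sensors that cover many places nor expressive itineraries are needed for this. Among the three restrictions studied, any two leave the hardness in place, and all three together permit an exact algorithm.

The best exponent remains unknown. Our instances also use one-way edges and edges that cannot be watched, and those with unshared sensors need not be planar. It would be useful to know what approximation is possible with unshared sensors in planar worlds, or when every edge may be watched.

\end{document}
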